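\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\K{\mathbf{K}}
\def\B{\mathbf{B}}
\def\M{\mathbf{M}}
\def\Oct{\mathbf{O}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\DD{\mathcal{D}}
\def\vol{{\rm vol}\,}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\title[Norms and sums of squares]{Approximating norms by sums of squares: nearly sharp bounds, uniformly in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how closely a symmetric convex body $\K\subset\R^n$ can be enclosed by the sublevel set $G=\{\x:g(\x)\leq1\}$ of a form of degree $2d$, when $d\geq n\geq2$ and both parameters may grow. Let $L=3+\log(d/n)$. A theorem of Barvinok gives $\K\subset G\subset\lambda\K$ with $\log\lambda=O(nL/d)$. We show that some sum of squares achieves $\log\lambda\leq Cn\log(\min\{n,L\})/(dL)$, where $C$ is an absolute constant. We also show that for the cross-polytope the best value of $\log\lambda$ has exactly the order $n/(dL)$. Hence, for small $\epsilon$ and in every dimension $n\geq2$, the degree needed to approximate all norms on $\R^n$ within a factor $1+\epsilon$ is $n/(\epsilon\log(1/\epsilon))$, up to a factor $O(\log\log(1/\epsilon))$. Finally, we deduce an upper bound for Lasserre's minimum volume problem and a nearly sharp comparison inequality for moments.
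\end{abstract}

\maketitle

\section{Introduction}

Norms are the basic examples of positively homogeneous functions, and forms are the ones that can be stored and evaluated exactly. It is therefore natural to ask how well a form can imitate a norm. Let $\K=-\K\subset\R^n$ be a convex body, with associated norm $\Vert\cdot\Vert$. The quantity studied in this paper is
\begin{equation}
\label{def-delta}
\Delta_d(\K)\,:=\,\inf_{g,\lambda}\,\{\lambda\geq1\,:\,\K\subset\{\x:g(\x)\leq1\}\subset\lambda\K\},
\end{equation}
where $g$ ranges over the real forms of degree $2d$. The two inclusions mean that $\lambda^{-2d}\Vert\x\Vert^{2d}\leq g(\x)\leq\Vert\x\Vert^{2d}$ for all $\x$. For $d=1$, John's theorem gives $\Delta_1(\K)\leq\sqrt n$.

Our starting point is the work of Lasserre \cite{las1,las2}. From the identity
\begin{equation}
\label{vol-id}
\vol(\{\x:g(\x)\leq1\})\,=\,\frac{1}{\Gamma(1+n/2d)}\int_{\R^n}\exp(-g)\,d\x,
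\end{equation}
he deduced that minimizing the volume of a sublevel set containing $\K$ is a convex problem. This extends the L\"owner--John ellipsoid to every degree. One would then like the corresponding extension of John's bound, that is, the accuracy that degree $2d$ guarantees in dimension $n$.

The reference result is due to Barvinok \cite{barvinok}; see also \cite[Theorem 2.2]{bv}. It states that
\begin{equation}
\label{barv}
\Delta_d(\K)\,\leq\,\binom{n+d-1}{d}^{1/2d},
\end{equation}
with $g$ a sum of squares (SOS). A weaker bound with convex forms is given in Ahmadi et al. \cite{adh}. Barvinok and Veomett \cite[\S2.3]{bv} asked whether (\ref{barv}) is the best possible. For $d\leq n$ the right-hand side has order $\sqrt{n/d}$, and Li \cite{li} recently proved that this order is attained by the cross-polytope. There remains the range $d\geq n$, where the approximation becomes accurate and the problem is to estimate $\log\Delta_d(\K)$. With
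\begin{equation}
\label{def-L}
L\,:=\,3+\log(d/n),
\end{equation}
the bound (\ref{barv}) reads $\log\Delta_d(\K)=O(nL/d)$.

For one {\it fixed} body, the problem is related to Kro\'o's conjecture on the density of sums of two homogeneous polynomials in $C(\partial\K)$. Important cases are due to Benko and Kro\'o \cite{bk} and Varj\'u \cite{varju}, and the conjecture was recently proved by Colbrook \cite{colbrook}. It implies that $\Delta_d(\K)^{2d}$ is arbitrarily close to $1$ for suitable $d$. That statement does not say how $d$ must grow with $n$. In particular it does not cover the regime singled out in \cite{barvinok}, where $d$ is a fixed multiple of $n$ and $n\to\infty$.

\subsection*{Contribution}

We obtain upper and lower bounds for all $d\geq n\geq2$. Below, $c$ and $C$ are positive absolute constants.

(a) {\bf Upper bound:} Every symmetric convex body $\K\subset\R^n$ satisfies
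\begin{equation}
\label{intro-up}
\log\Delta_d(\K)\,\leq\,C\,\frac{n}{d}\cdot\frac{\log\min\{n,L\}}{L},
\end{equation}
and the form can be chosen SOS (Theorem \ref{th-upper}). Thus the logarithm in Barvinok's bound moves from the numerator to the denominator. In terms of the ratio between the largest and smallest values of $g$ on $\partial\K$, the bound $\binom{n+d-1}{d}$ is replaced by $(1+o(1))^n$ as $d/n\to\infty$, uniformly in $n$ and $\K$.

(b) {\bf Lower bound:} For the cross-polytope $\Oct_n$,
\[c\,\frac{n}{dL}\,\leq\,\log\Delta_d(\Oct_n)\,\leq\,C\,\frac{n}{dL},\]
where the lower bound applies to all forms, SOS or not (Theorem \ref{th-oct}). So (\ref{intro-up}) is sharp up to the factor $\log\min\{n,L\}$, which is at most doubly logarithmic in $d/n$. We do not know whether this factor is needed for some bodies.

(c) {\bf Degree:} For small $\epsilon$, the least degree that approximates all norms on $\R^n$ within $1+\epsilon$ lies between
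\[\frac{c\,n}{\epsilon\log(1/\epsilon)}\qquad\mbox{and}\qquad\frac{C\,n\log\log(1/\epsilon)}{\epsilon\log(1/\epsilon)}\]
(Corollary \ref{cor-degree}), whereas (\ref{barv}) gives $O(n\log(1/\epsilon)/\epsilon)$.

(d) {\bf Volumes and moments:} The estimate (\ref{intro-up}) bounds the optimal value of Lasserre's problem. Together with (b), it also tells how precisely the moments of order $2d$ of a measure $\mu$ determine $\int\Vert\x\Vert^{2d}d\mu$ (\S\ref{sec-vol}).

(e) {\bf Method:} The difficulty is to add exponentially many local approximations without paying for their overlap. We use polynomial weights whose sum is controlled by Plancherel's identity, and we turn them into a form by averaging over dilations (Lemma \ref{lem-hom}). These two steps involve no constant that depends on $n$.

Several ingredients have known antecedents. The weights are modelled on the outcome probabilities of Jordan's quantum gradient algorithm \cite{jordan}, viewed as polynomials as in Beals et al. \cite{beals}, although no quantum formalism is needed. They are also close to the kernels used for Jackson's theorem in several variables \cite{ns}. The gain of a logarithm is the phenomenon behind the $d\log d$ Markov inequality for forms, studied by Harris \cite{harris} and R\'ev\'esz and Sarantopoulos \cite{rs}. In Lemma \ref{lem-window}, the use of the $MM^*$ estimate follows Banaszczyk \cite{bana}, and the truncation of a body by two balls follows Milman \cite{milman}.

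\section{Norms and sums of squares}

\subsection{Notation and definitions}

Throughout, $n\geq2$ and $\K\subset\R^n$ is a symmetric convex body with norm $\Vert\cdot\Vert$ and polar $\K^\circ$. The support function of a set $\Omega$ is $\sigma_\Omega$, so that $\Vert\x\Vert=\sigma_{\K^\circ}(\x)$. The Euclidean norm is $\vert\cdot\vert$ and its unit ball is $\B$. The unit ball of $\Vert\x\Vert_1=\sum_i\vert x_i\vert$ is $\Oct_n$. The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $\kappa:=d/n$, so that $L=3+\log\kappa$. Recall that the SOS forms of a given degree make up a closed convex cone.

We use two more notions.
\begin{itemize}
\item For real $k>0$, a polynomial $q\in\C[s]$ is {\it $k$-admissible} if $\vert q(s)\vert\leq\max\{1,\vert s\vert\}^k$ for all $s\in\R$.
\item Let $\Omega$ be a symmetric compact convex set with linear span $E$. A {\it window} for $\Omega$ is a unit vector $\chi\in L^2(E)$ that vanishes outside $\Omega$. Its Fourier transform is
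\[\widehat\chi(\bv)\,=\,(2\pi)^{-\dim E/2}\int_E\chi(\xi)\,e^{-i\la\xi,\bv\ra}\,d\xi,\qquad\bv\in E,\]
and $V_\chi$ denotes a random vector in $E$ with density $\vert\widehat\chi\vert^2$. If $E=\{0\}$, then $L^2(E)=\C$ and $V_\chi=0$.
\end{itemize}
By a change of variables, the possible laws of $\sigma_\Omega(V_\chi)$ are the same for $\Omega$ and for any invertible linear image of $\Omega$.

\subsection{From polynomials to forms}

In the following lemma, $P_j(\x)$ may be read as the probability of choosing the functional $\theta_j$ at the point $\x$. Condition (\ref{hom2}) says that the chosen functional tends to be nearly norming for $\x$.

\begin{lemma}
\label{lem-hom}
Let $\tau,p>0$, let $\theta_1,\ldots,\theta_N\in\K^\circ\setminus\{0\}$, and let $P_1,\ldots,P_N$ be SOS polynomials such that
\begin{eqnarray}
\label{hom1}
\sum_jP_j(\x)&\leq&\max\{1,\Vert\x\Vert\}^d,\qquad\forall\x\in\R^n,\\
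\label{hom2}
\sum_jP_j(\x)\left(\frac{\la\theta_j,\x\ra}{\Vert\x\Vert}\right)^{4d}&\geq&p,\qquad\mbox{whenever }e^{-\tau}\leq\Vert\x\Vert\leq1.
\end{eqnarray}
Then there is an SOS form $g$ of degree $2d$ with
\[\frac{p}{1+2/(\tau d)}\,\Vert\x\Vert^{2d}\,\leq\,g(\x)\,\leq\,\Vert\x\Vert^{2d},\qquad\forall\x\in\R^n.\]
\end{lemma}

\begin{proof}
The hypotheses are preserved if $P_j(\x)$ is replaced by $(P_j(\x)+P_j(-\x))/2$, so assume that each $P_j$ is even. By (\ref{hom1}), $\deg P_j\leq d$. Hence for every $s\in\R$,
\[G_{j,s}(\x)\,:=\,\la\theta_j,\x\ra^{2d}\,P_j\left(\frac{e^{-s}\x}{\la\theta_j,\x\ra}\right)\]
is an SOS form of degree $2d$, with coefficients $O(\max\{1,e^{-ds}\})$. Put
\[w(s):=\exp\bigl(-2d\,{\rm dist}(s,[0,\tau])\bigr),\qquad g_0:=\sum_j\int_\R w(s)\,G_{j,s}\,ds.\]
The integrals converge, and $g_0$ is an SOS form of degree $2d$.

Let $\Vert\x\Vert=1$, and suppose that all the numbers $t_j:=\vert\la\theta_j,\x\ra\vert\leq1$ are nonzero. Translating the variable in the $j$th integral by $\log t_j$ gives
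\[g_0(\x)\,=\,\int_\R\sum_jt_j^{2d}\,w(s-\log t_j)\,P_j(e^{-s}\x)\,ds.\]
Since $\log w$ is $2d$-Lipschitz,
\[t_j^{4d}\,w(s)\,\leq\,t_j^{2d}\,w(s-\log t_j)\,\leq\,w(s).\]
Use the left inequality with (\ref{hom2}) for $s\in[0,\tau]$, and the right one with (\ref{hom1}) for all $s$. We obtain
\[\tau p\,\leq\,g_0(\x)\,\leq\,\int_\R w(s)\max\{1,e^{-ds}\}\,ds\,=\,\tau+\frac{3}{2d}.\]
By continuity this holds whenever $\Vert\x\Vert=1$. Take $g:=g_0/(\tau+2/d)$.
\end{proof}

\subsection{Sums of squares from Plancherel's identity}

We next construct the polynomials $P_j$. They behave like the probabilities that a noisy copy of $\x$ falls in the cells of a partition. The number of cells plays no role in the estimates.

\begin{lemma}
\label{lem-planch}
Let $D\subset\K^\circ$ be compact and convex, let $E$ be the span of $\Omega:=D-D$, and let $\pi_E$ be the orthogonal projection onto $E$. Fix a window $\chi$ for $\Omega$, a $k$-admissible polynomial $q$, and a finite Borel partition $(A_j)$ of $E$. There are SOS polynomials $P_j$ such that:

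{\rm (a)} $\sum_jP_j(\x)\leq\max\{1,\Vert\x\Vert\}^{4k}$ for all $\x\in\R^n$.

{\rm (b)} Suppose that $\Vert\x\Vert\leq1$, $\omega>0$, and $\vert q(\la\theta,\x\ra)-e^{i\omega\la\theta,\x\ra}\vert\leq\delta$ for all $\theta\in D$. Then for all numbers $a_j\in[0,1]$,
\[\sum_ja_jP_j(\x)\,\geq\,\sum_ja_j\,\Prob(\omega\pi_E\x+V_\chi\in A_j)-4\delta.\]
\end{lemma}

\begin{proof}
Choose Borel maps $\alpha,\beta:\Omega\to D$ with $\alpha(\xi)-\beta(\xi)=\xi$. For instance, let $\alpha(\xi)$ be the point of $D\cap(D+\xi)$ of least Euclidean norm. Define
\[u_\x(\xi):=\chi(\xi)\,q(\la\alpha(\xi),\x\ra)\,\overline{q(\la\beta(\xi),\x\ra)},\qquad P_j(\x):=\int_{A_j}\vert\widehat{u_\x}\vert^2,\]
with $u_\x=0$ outside $\Omega$. The map $\x\mapsto1_{A_j}\widehat{u_\x}$ is a polynomial with coefficients in $L^2(E)$. Its squared norm $P_j$ has a positive semidefinite Gram matrix, and so it is SOS. Plancherel's identity gives $\sum_jP_j(\x)=\Vert u_\x\Vert_{L^2}^2$. As $\vert\la\theta,\x\ra\vert\leq\Vert\x\Vert$ on $D$, this proves (a).

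In (b), the function $u^0(\xi):=\chi(\xi)e^{i\omega\la\xi,\x\ra}$ satisfies $\Vert u_\x-u^0\Vert_{L^2}\leq2\delta$, and both functions have norm at most $1$. By Plancherel and Cauchy--Schwarz, $\vert\widehat{u_\x}\vert^2$ and $\vert\widehat{u^0}\vert^2$ differ by at most $4\delta$ in $L^1(E)$. The latter is the density of $\omega\pi_E\x+V_\chi$.
\end{proof}

The noise on $\x$ is $V_\chi/\omega$, so we want $\omega$ large and $V_\chi$ small. The first of the next two lemmas shows that $\omega$ can be increased by a logarithmic factor if $q$ is only required to be accurate near the point $1$.

\begin{lemma}
\label{lem-phase}
{\rm (a)} For every $k\geq1$ there is a $k$-admissible polynomial $q$ such that $\vert q(s)-e^{iks/100}\vert\leq e^{-k}$ on $[-1,1]$.

{\rm (b)} For every integer $m\geq2$ and every $k\geq Cm$, there are a $k$-admissible polynomial $q$ and a number $\omega\geq ck\log m$ such that
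\[\vert q(s)-e^{i\omega s}\vert\,\leq\,e^{-ck/m},\qquad\forall s\in\R,\ \vert s-1\vert\leq c/m^2.\]
\end{lemma}

\begin{lemma}
\label{lem-window}
For every $\Lambda\geq2$, every symmetric convex body $\Omega\subset\R^n$ has a window $\chi$ with
\[\E\,\exp\left(-\frac{\sigma_\Omega(V_\chi)}{\Lambda}\right)\,\geq\,\exp\left(-\frac{Cn\log\min\{n,\Lambda\}}{\Lambda}\right).\]
\end{lemma}

The proofs are in \S\ref{pf-phase} and \S\ref{pf-window}.

\subsection{The upper bound}

Lemma \ref{lem-planch} will be applied twice. The first application locates $\x$ roughly, which confines its norming functionals to a thin cap $D$ of $\K^\circ$. On this cap $\la\theta,\x\ra$ is close to $1$, so the second application can use the higher frequency of Lemma \ref{lem-phase}(b). The outcome is the following statement, proved in \S\ref{pf-prop}.

\begin{proposition}
\label{prop}
There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\geq\kappa_0$, $r:=\kappa^{-1/4}$ and $n/L\leq\eta\leq n$. Suppose that for every $\y\in\partial\K$ there is a family $\DD(\y)$ of at most $e^\eta$ polytopes in $\K^\circ$ such that:

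{\rm (i)} $\la\theta,\y\ra\geq1-4r$ for all $\theta\in D$ and $D\in\DD(\y)$;

{\rm (ii)} if $\Vert\x-\y\Vert\leq r^2$, then $\sigma_D(\x)=\Vert\x\Vert$ for some $D\in\DD(\y)$;

{\rm (iii)} for each $D\in\DD(\y)$, the set $D-D$ has a window $\chi$ with
\[\E\exp(-\sigma_{D-D}(V_\chi)/L)\,\geq\,e^{-\eta}.\]
Then some SOS form $g$ of degree $2d$ satisfies $e^{-C\eta}\Vert\x\Vert^{2d}\leq g(\x)\leq\Vert\x\Vert^{2d}$ on $\R^n$.
\end{proposition}

\begin{thm}
\label{th-upper}
Let $d\geq n\geq2$, and let $L$ be as in (\ref{def-L}). For every norm on $\R^n$ there is an SOS form $g$ of degree $2d$ such that
\begin{equation}
\label{upper}
\exp\left(-\frac{Cn\log\min\{n,L\}}{L}\right)\Vert\x\Vert^{2d}\,\leq\,g(\x)\,\leq\,\Vert\x\Vert^{2d},\qquad\forall\x\in\R^n,
\end{equation}
where $C$ is an absolute constant. In particular, (\ref{intro-up}) holds.
\end{thm}

\begin{proof}
Let $\theta_1,\ldots,\theta_N\in\K^\circ$ be a $\frac12$-net of $\K^\circ$ for the dual norm, with $N\leq5^n$. Then $g:=N^{-1}\sum_j\la\theta_j,\x\ra^{2d}$ satisfies
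\begin{equation}
\label{crude}
5^{-n}4^{-d}\,\Vert\x\Vert^{2d}\,\leq\,g(\x)\,\leq\,\Vert\x\Vert^{2d}.
\end{equation}
This proves (\ref{upper}) when $\kappa$ is bounded by an absolute constant. So assume that $\kappa$ is large. We may also assume that $\K^\circ$ is a polytope, because there is a polyhedral norm between $e^{-1/(dL)}\Vert\cdot\Vert$ and $\Vert\cdot\Vert$.

Take $\eta:=C_0n\log(\min\{n,L\})/L$, where $C_0\geq2$ is a constant valid in Lemma \ref{lem-window}. For large $\kappa$ we have $n/L\leq\eta\leq n$. Let $\DD(\y)$ consist of the single polytope
\[D\,:=\,\{\theta\in\K^\circ\,:\,\la\theta,\y\ra\geq1-2r^2\},\]
which has nonempty interior. Condition (i) is clear, and (iii) is Lemma \ref{lem-window} with $\Lambda=L$. If $\Vert\x-\y\Vert\leq r^2$ and $\theta\in\K^\circ$ satisfies $\la\theta,\x\ra=\Vert\x\Vert$, then $\la\theta,\y\ra\geq\Vert\x\Vert-r^2\geq1-2r^2$. So (ii) holds, and Proposition \ref{prop} yields (\ref{upper}).
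\end{proof}

\subsection{The cross-polytope and the optimal degree}

The factor $\log\min\{n,L\}$ in (\ref{upper}) comes only from the use of Lemma \ref{lem-window} in condition (iii). For the cross-polytope one can work with faces of a cube instead of general caps, and the factor disappears.

\begin{thm}
\label{th-oct}
Let $d\geq n\geq2$.

{\rm (a)} Some SOS form $g$ of degree $2d$ satisfies
\[e^{-Cn/L}\,\Vert\x\Vert_1^{2d}\,\leq\,g(\x)\,\leq\,\Vert\x\Vert_1^{2d},\qquad\forall\x\in\R^n.\]

{\rm (b)} If a real form $g$ of degree $2d$ satisfies $e^{-\eta}\Vert\x\Vert_1^{2d}\leq g(\x)\leq\Vert\x\Vert_1^{2d}$ on $\R^n$, then $\eta\geq cn/L$.
\end{thm}

The proof is in \S\ref{pf-oct}.

\begin{corollary}
\label{cor-degree}
Let $d(n,\epsilon)$ be the least $d$ such that $\Delta_d(\K)\leq1+\epsilon$ for all symmetric convex bodies $\K\subset\R^n$. There is an absolute constant $\epsilon_0>0$ such that for all $n\geq2$ and $0<\epsilon\leq\epsilon_0$,
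\[\frac{c\,n}{\epsilon\log(1/\epsilon)}\,\leq\,d(n,\epsilon)\,\leq\,\frac{C\,n\log\log(1/\epsilon)}{\epsilon\log(1/\epsilon)}.\]
\end{corollary}

\begin{proof}
Let $d$ be the integer part of the right-hand side. For given $C$ and small $\epsilon$, one has $d\geq n$ and $\frac12\log(1/\epsilon)\leq L\leq2\log(1/\epsilon)$. If $C$ is large enough, (\ref{intro-up}) gives $\log\Delta_d(\K)\leq\epsilon/2\leq\log(1+\epsilon)$.

Conversely, suppose that $\Delta_d(\Oct_n)\leq1+\epsilon$. Taking powers of $g$ shows that $\Delta_{jd}\leq\Delta_d$ for all integers $j\geq1$. If $d<n$, some $jd$ lies in $[n,2n]$, and Theorem \ref{th-oct}(b) forces $\epsilon\geq c$. So for small $\epsilon$ we have $d\geq n$. The same theorem then gives $\kappa(3+\log\kappa)\geq c/\epsilon$, which implies the lower bound.
\end{proof}

\begin{remark}
{\rm For fixed $n\geq2$, Theorem \ref{th-oct}(b) shows that forms of degree $2d$ cannot approach the constant $1$ uniformly on $\partial\Oct_n$ faster than a multiple of $1/\log d$. Hence the power rate stated in the preprint \cite{gmv} does not hold for this body.}
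\end{remark}

\section{Sublevel sets of minimum volume and moments}
\label{sec-vol}

We now return to the problem of \cite{las1}. Let $\rho_d(\K)$ be the infimum of $\int_{\R^n}\exp(-g)\,d\x$ over the positive definite forms $g$ of degree $2d$ with $g\leq1$ on $\K$. By (\ref{vol-id}), the quantity
\[v_d(\K)\,:=\,\left(\frac{\rho_d(\K)}{\Gamma(1+n/2d)\,\vol(\K)}\right)^{1/n}\]
is the analogue in degree $2d$ of the outer volume ratio; see also \cite{agv}.

\begin{corollary}
For $d\geq n\geq2$ and every symmetric convex body $\K\subset\R^n$,
\[1\,\leq\,v_d(\K)\,\leq\,1+C\,\frac{n\log\min\{n,L\}}{dL}.\]
The same bounds hold if the infimum is restricted to SOS forms.
\end{corollary}

\begin{proof}
Every feasible sublevel set contains $\K$. The form of Theorem \ref{th-upper} is feasible, and its sublevel set lies in $\lambda\K$, where $\log\lambda$ is the right-hand side of (\ref{intro-up}). So $v_d(\K)\leq\lambda$. Since $\log\lambda$ is bounded by an absolute constant, $\lambda\leq1+C\log\lambda$.
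\end{proof}

We do not claim that this volume bound is optimal. The next application is optimal up to the same factor as Theorem \ref{th-upper}. For a positive Borel measure $\mu$ with $\int\vert\x\vert^{2d}d\mu<\infty$, let $\M_d(\mu)$ be the matrix with entries $\int\x^{\alpha+\beta}d\mu$, indexed by the multi-indices $\alpha,\beta$ of degree exactly $d$.

\begin{corollary}
Let $d\geq n\geq2$.

{\rm (a)} If $\M_d(\mu)\preceq\M_d(\nu)$, then for every norm on $\R^n$,
\[\int\Vert\x\Vert^{2d}\,d\mu\,\leq\,\exp\left(\frac{Cn\log\min\{n,L\}}{L}\right)\int\Vert\x\Vert^{2d}\,d\nu.\]

{\rm (b)} There are nonzero finite positive measures $\mu,\nu$ on $\partial\Oct_n$ such that $\M_d(\mu)=\M_d(\nu)$ and $\int\Vert\x\Vert_1^{2d}d\mu\geq e^{cn/L}\int\Vert\x\Vert_1^{2d}d\nu$.
\end{corollary}

\begin{proof}
(a) The form $g$ in (\ref{upper}) is SOS, and so $\int g\,d\mu\leq\int g\,d\nu$.

(b) Let $S:=\partial\Oct_n$ and $\eta:=cn/L$, with $c$ smaller than in Theorem \ref{th-oct}(b). The open convex set $U:=\{f\in C(S):e^{-\eta}<f<1\}$ contains no form of degree $2d$. By separation, some nonzero signed measure annihilates these forms and is nonnegative on $U$. Let $\mu-\nu$ be its Jordan decomposition. Taking the infimum over $U$ gives $e^{-\eta}\mu(S)-\nu(S)\geq0$. Both measures are nonzero, because they give the same integral to $\vert\x\vert^{2d}$.
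\end{proof}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem-phase}}
\label{pf-phase}

If $F\in\C[s]$ has degree at most $N$ and $\vert F\vert\leq1$ on $[-2,2]$, then Bernstein's growth inequality gives
\[\vert F(s)\vert\,\leq\,\left(\vert s\vert/2+\sqrt{s^2/4-1}\right)^N\,\leq\,\vert s\vert^N,\qquad s\in\R,\ \vert s\vert\geq2.\]
Hence such a polynomial is $N$-admissible.

(a) On $[-2,2]$, the Taylor polynomial of degree $\lfloor k\rfloor$ of $e^{iks/100}$ has error at most $\delta:=(e/50)^k$. After division by $1+\delta$ it is $k$-admissible, and its error is at most $2\delta\leq e^{-k}$.

(b) We first construct a $6m$-admissible real polynomial whose derivative at $1$ has order $m\log m$. With $u:=s^2-1$, let
\[\Pi_\pm(u):=\prod_{j=1}^m\left(1\pm\frac{imu}{\pi j}\right),\qquad p(s):=s^{2m}\,\frac{\Pi_+(u)-\Pi_-(u)}{2i}.\]
For real $u$, Euler's product gives $\vert\Pi_\pm(u)\vert^2\leq\sinh(mu)/(mu)\leq e^{m\vert u\vert}$. There are three cases.
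\begin{itemize}
\item If $-1\leq u\leq0$, then $s^{2m}\leq e^{-m\vert u\vert}$, and so $\vert p(s)\vert\leq1$.
\item If $0\leq u\leq1$, then $\vert\Pi_\pm(u)\vert\leq e^{mu/2}\leq(1+u)^m$.
\item If $u\geq1$, then $\vert\Pi_\pm(u)\vert\leq u^m\vert\Pi_\pm(1)\vert\leq(u\sqrt e)^m\leq(1+u)^{2m}$.
\end{itemize}
Therefore $p$ is $6m$-admissible.

Let $H:=\sum_{j=1}^m1/j$ and $f(\zeta):=p(1+\zeta/(mH))$. Then $f(0)=0$ and $f'(0)=2/\pi$. For complex $\zeta$ with $\vert\zeta\vert\leq1$ we have $\vert u\vert\leq3/(mH)$, and so
\[\vert f(\zeta)\vert\,\leq\,\exp(m\vert u\vert+mH\vert u\vert/\pi)\,\leq\,e^4.\]
By Cauchy's estimates and Rouch\'e's theorem, $f$ has a local inverse on a disc whose size does not depend on $m$. Precisely, there are absolute constants $a,b\in(0,1/4)$ and a function $\psi$, holomorphic near $\{\vert z\vert\leq4a\}$, bounded by $1$ there and real on the real axis, such that
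\begin{equation}
\label{inverse}
\vert f(\zeta)\vert\leq a\quad\mbox{and}\quad\psi(f(\zeta))=\zeta,\qquad\forall\,\vert\zeta\vert\leq b.
\end{equation}

Let $J\geq1$ be an integer, and let $T$ be the Taylor polynomial of degree $4J$ of $\Phi:=e^{iJ\psi}$ at $0$. As $\vert\Phi\vert\leq e^J$ on $\{\vert z\vert\leq4a\}$, Cauchy's estimates give
\[\vert T-\Phi\vert\leq e^J2^{-4J}\leq e^{-J}\ \mbox{ on }[-2a,2a],\qquad\vert T\vert\leq A^J\ \mbox{ on }[-2,2],\]
with $A$ absolute. Let $S$ be the Bernstein polynomial on $[-2,2]$, of degree $C'J$, of the indicator function of $[-3a/2,3a/2]$. Then $0\leq S\leq1$ on $[-2,2]$. If $C'$ is a large absolute integer, Hoeffding's inequality gives $S\geq1-e^{-J}$ on $[-a,a]$ and $S(z)\leq A^{-J}$ for real $z$ with $2a\leq\vert z\vert\leq2$.

Since $\vert\Phi\vert=1$ on $[-2a,2a]$, the polynomial $F:=TS/(1+e^{-J})$ satisfies $\vert F\vert\leq1$ on $[-2,2]$ and $\vert F-\Phi\vert\leq3e^{-J}$ on $[-a,a]$. It is thus $C_1J$-admissible, where $C_1:=C'+4$. Now set
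\[J:=\lfloor k/(6C_1m)\rfloor,\qquad\omega:=JmH,\qquad q(s):=e^{i\omega}F(p(s)).\]
Then $\vert q(s)\vert\leq\max\{1,\vert p(s)\vert\}^{C_1J}\leq\max\{1,\vert s\vert\}^k$ on $\R$. By (\ref{inverse}), $\vert q(s)-e^{i\omega s}\vert\leq3e^{-J}$ for real $s$ with $\vert s-1\vert\leq b/(mH)$. Since $\log m\leq H\leq m$ and $k\geq Cm$, this proves (b).\qed

\subsection{Proof of Lemma \ref{lem-window}}
\label{pf-window}

Let $\gamma(\xi):=\pi^{-n/2}e^{-\vert\xi\vert^2}$, and write $d\gamma$ for the Gaussian measure with this density. Let $\Vert\cdot\Vert_\Omega$ be the norm with unit ball $\Omega$. We use three known results.

(F1) {\it The $MM^*$ estimate} of Figiel, Tomczak-Jaegermann and Pisier \cite[Chapters 2 and 3]{pisier}. If a symmetric convex body $\Omega\subset\R^n$ is at Banach--Mazur distance at most $t$ from $\B$, then after an invertible linear map,
\[\int\Vert\xi\Vert_\Omega\,d\gamma\cdot\int\sigma_\Omega\,d\gamma\,\leq\,Cn\log(1+t).\]

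(F2) {\it Pisier's regular $M$-position} \cite[Chapter 7]{pisier}. Every symmetric convex body in $\R^n$ has an invertible linear image $\Omega$ such that, for all $t\geq1$, the ball $t^{-1}\B$ is covered by at most $e^{Cn/t}$ translates of $\Omega$, and also by at most $e^{Cn/t}$ translates of $\Omega^\circ$.

(F3) {\it The Gaussian logarithmic Sobolev and concentration inequalities} \cite[Chapter 5]{ledoux}. If $\int\vert\psi\vert^2d\gamma=1$, then
\[\int\vert\psi\vert^2\log\vert\psi\vert^2\,d\gamma\,\leq\,\int\vert\nabla\psi\vert^2\,d\gamma.\]
If $f$ is $1$-Lipschitz and $\int f\,d\gamma=0$, then $\log\int e^fd\gamma\leq1/4$.

\medskip
{\it Step 1.} We claim that if $\Omega$ is at distance at most $t$ from $\B$, then it has a window with
\begin{equation}
\label{first-moment}
\E\,\sigma_\Omega(V_\chi)\,\leq\,Cn\log(1+t).
\end{equation}
By (F1) and a dilation, we may assume that $\int\Vert\xi\Vert_\Omega\,d\gamma=1/4$ and $M:=\int\sigma_\Omega\,d\gamma\leq Cn\log(1+t)$. Since $\int\vert\la\theta,\xi\ra\vert\,d\gamma=\vert\theta\vert/\sqrt\pi$, the Euclidean Lipschitz constant of any norm is at most twice its mean under $\gamma$.

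Let $\phi:=\max\{0,1-\Vert\cdot\Vert_\Omega\}$, so that $\int\phi\,d\gamma\geq3/4$ and $\vert\nabla\phi\vert\leq1/2$. Then $\chi:=\phi\sqrt\gamma/\Vert\phi\Vert_{L^2(\gamma)}$ is a window for $\Omega$. The quadratic form
\[Q(h)\,:=\,\int\vert\nabla h+\xi h\vert^2\,d\xi\,=\,\int\left(\vert\nabla h\vert^2+\vert\xi\vert^2\vert h\vert^2-n\vert h\vert^2\right)d\xi\]
is invariant under the Fourier transform, and $Q(\psi\sqrt\gamma)=\int\vert\nabla\psi\vert^2d\gamma$. Writing $\widehat\chi=\psi\sqrt\gamma$, we obtain
\[\int\vert\nabla\psi\vert^2\,d\gamma\,=\,Q(\widehat\chi)\,=\,Q(\chi)\,\leq\,\frac{(1/2)^2}{(3/4)^2}\,\leq\,1.\]
The function $f:=(\sigma_\Omega-M)/(2M)$ is $1$-Lipschitz with mean zero. By the variational inequality for entropy and (F3),
\[\int f\,\vert\psi\vert^2\,d\gamma\,\leq\,\int\vert\psi\vert^2\log\vert\psi\vert^2\,d\gamma+\log\int e^f\,d\gamma\,\leq\,\frac54.\]
Hence $\E\,\sigma_\Omega(V_\chi)\leq4M$, which is (\ref{first-moment}).

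\medskip
{\it Step 2.} Suppose that $n\leq\Lambda^2$. By John's theorem we may take $t=\sqrt n\leq\min\{n,\Lambda\}$ in (\ref{first-moment}), and the lemma follows from Jensen's inequality.

\medskip
{\it Step 3.} Suppose that $n>\Lambda^2$. Put $\Omega$ in the position (F2), and let
\[\Omega'\,:=\,{\rm conv}\left((\Omega\cap\Lambda\B)\cup\Lambda^{-1}\B\right).\]
Then $\Lambda^{-1}\B\subset\Omega'\subset\Lambda\B$, and
\[\Omega'\subset\Omega+\Lambda^{-1}\B,\qquad(\Omega')^\circ\subset(\Omega\cap\Lambda\B)^\circ\subset\Omega^\circ+\Lambda^{-1}\B.\]
So for some $N\leq e^{Cn/\Lambda}$, the body $\Omega'$ is covered by $N$ translates of $2\Omega$, and $(\Omega')^\circ$ is covered by $N$ translates of $2\Omega^\circ$.

By (\ref{first-moment}) with $t=\Lambda^2$ and Markov's inequality, $\Omega'$ has a window $\chi'$ with $\Prob(V_{\chi'}\in R\,(\Omega')^\circ)\geq1/2$, where $R:=Cn\log\Lambda$. Hence some translate $A$ of $2R\,\Omega^\circ$ satisfies $\Vert1_A\widehat{\chi'}\Vert_{L^2}\geq(2N)^{-1/2}$. Split $\chi'$ into $N$ pieces carried by disjoint sets, each contained in a translate of $2\Omega$. By the triangle inequality, one piece $h$ has
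\[\Vert1_A\widehat h\Vert_{L^2}\,\geq\,N^{-1}(2N)^{-1/2},\qquad\Vert h\Vert_{L^2}\leq1.\]
Normalize $h$, translate it, and multiply it by a character to center $A$ at the origin. This gives a window $\chi$ for $2\Omega$ with $\Prob(\sigma_{2\Omega}(V_\chi)\leq4R)\geq1/(2N^3)$. Since $n/\Lambda\geq1$,
\[\E\exp(-\sigma_{2\Omega}(V_\chi)/\Lambda)\,\geq\,\frac{e^{-4R/\Lambda}}{2N^3}\,\geq\,\exp\left(-\frac{Cn\log\Lambda}{\Lambda}\right).\]
As $2\Omega$ is a linear image of $\Omega$, the lemma follows.\qed

\subsection{Proof of Proposition \ref{prop}}
\label{pf-prop}

Set
\[k:=d/8,\qquad\tau:=r^2/4,\qquad m:=\lceil\kappa^{1/10}\rceil,\qquad\delta_*:=\exp(-n\kappa^{1/3}).\]
Each requirement below that $\kappa$ be large is independent of $n$ and $\K$. We build polynomials that do not depend on $\x$, and evaluate them at an arbitrary point $\x$ with $e^{-\tau}\leq\Vert\x\Vert\leq1$.

\medskip
{\it Step 1: locating $\x$.} Let $\y_1,\ldots,\y_N\in\partial\K$ be an $(r^2/4)$-net of $\partial\K$ for $\Vert\cdot\Vert$, and let $\omega_0:=k/100$. Partition $\R^n$ into sets $A_i$, where $\z\in A_i$ if $i$ is the first index that minimizes $\Vert\y_i-\z/\omega_0\Vert$. By Lemma \ref{lem-window} with $\Lambda=L^2$, the body $2\K^\circ=\K^\circ-\K^\circ$ has a window $\chi$ with
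\[\E\exp(-2\Vert V_\chi\Vert/L^2)\,\geq\,e^{-Cn\log L/L^2}\,\geq\,e^{-C\eta}.\]
Let $P_i$ be the polynomials of Lemma \ref{lem-planch} for $D=\K^\circ$, for this window and partition, and for the polynomial $q$ of Lemma \ref{lem-phase}(a).

Some point of the net is within $r^2/2$ of $\x$. So if $\Vert V_\chi\Vert\leq\omega_0r^2/4$ and $\omega_0\x+V_\chi\in A_i$, the triangle inequality gives $\Vert\y_i-\x\Vert\leq r^2$. Moreover,
\[\Prob(\Vert V_\chi\Vert\leq\omega_0r^2/4)\,\geq\,e^{-C\eta}-\exp\left(-\frac{\omega_0r^2}{2L^2}\right),\qquad\omega_0r^2=\frac{n\sqrt\kappa}{800}.\]
Lemma \ref{lem-planch}(b), with $\delta=e^{-k}$, now gives for large $\kappa$
\begin{equation}
\label{coarse}
\sum_{i\,:\,\Vert\y_i-\x\Vert\leq r^2}P_i(\x)\,\geq\,e^{-C\eta}-\delta_*.
\end{equation}

\medskip
{\it Step 2: choosing a functional.} Let $q$ and $\omega$ be given by Lemma \ref{lem-phase}(b) for $k$ and $m$. For large $\kappa$ we have $k\geq Cm$ and $5r\leq c/m^2$, so that
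\begin{equation}
\label{fast}
\omega\geq c\,dL,\qquad\vert q(s)-e^{i\omega s}\vert\leq\delta_*/4\quad\mbox{on }[1-5r,1].
\end{equation}
Fix $i$ and $D\in\DD(\y_i)$. Let $\theta_j^D$ be the vertices of $D$, and let $E$ be the span of $\Omega:=D-D$. Partition $E$ into sets $A_j^D$, where $\z\in A_j^D$ if $j$ is the first index that maximizes $\la\theta_j^D,\z\ra$. Let $P_j^D$ be the polynomials of Lemma \ref{lem-planch} for this partition, for $q$, and for the window $\chi$ of (iii).

Suppose that $\Vert\x-\y_i\Vert\leq r^2$, and that $D$ contains a point $\theta^*$ with $\la\theta^*,\x\ra=\Vert\x\Vert$. By (i), $\la\theta,\x\ra\in[1-5r,1]$ for all $\theta\in D$. In particular $t_j:=\la\theta_j^D,\x\ra/\Vert\x\Vert$ lies in $[1/2,1]$.

If $\omega\pi_E\x+V_\chi\in A_j^D$, then $\la\theta^*-\theta_j^D,\omega\x+V_\chi\ra\leq0$, because $\theta^*-\theta_j^D\in E$. Hence
\[1-t_j\,\leq\,\frac{\sigma_\Omega(V_\chi)}{\omega\Vert\x\Vert}\,\leq\,\frac{2\sigma_\Omega(V_\chi)}{\omega}.\]
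Using $\log t\geq-2(1-t)$ on $[1/2,1]$ and (\ref{fast}), we get on the same event
\[t_j^{4d}\,\geq\,\exp(-16\,d\,\sigma_\Omega(V_\chi)/\omega)\,\geq\,\exp(-C\sigma_\Omega(V_\chi)/L),\]
with $C\geq1$. By Jensen's inequality and (iii), the last term has expectation at least $e^{-C\eta}$. So Lemma \ref{lem-planch}(b), with $a_j=t_j^{4d}$, gives
\begin{equation}
\label{fine}
\sum_jP_j^D(\x)\,t_j^{4d}\,\geq\,e^{-C\eta}-\delta_*.
\end{equation}

\medskip
{\it Step 3: conclusion.} Since $1/L\leq\eta\leq n$, for large $\kappa$ we have
\[\delta_*\,\leq\,\frac{e^{-Cn}}{2L}\,\leq\,e^{-C\eta}(1-e^{-\eta}).\]
So the right-hand sides of (\ref{coarse}) and (\ref{fine}) are at least $e^{-(C+1)\eta}$.

To each triple $(i,D,j)$ with $D\in\DD(\y_i)$, attach the functional $\theta_j^D$, which is nonzero by (i), and the SOS polynomial
\[P_{i,D,j}\,:=\,P_i\,P_j^D\,/\,\#\DD(\y_i).\]
Sum first over $j$, then over $D$, then over $i$. By Lemma \ref{lem-planch}(a) and $8k=d$, these polynomials satisfy (\ref{hom1}) on all of $\R^n$.

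In (\ref{hom2}) all terms are nonnegative. Keep only the indices $i$ that occur in (\ref{coarse}), and for each of them one polytope $D$ given by (ii). Then (\ref{coarse}) and (\ref{fine}) give (\ref{hom2}) with $p=e^{-(2C+3)\eta}$. Finally $2/(\tau d)=8/(n\sqrt\kappa)\leq\eta$ for large $\kappa$, and Lemma \ref{lem-hom} completes the proof.\qed

\subsection{Proof of Theorem \ref{th-oct}}
\label{pf-oct}

(a) By (\ref{crude}) we may assume that $\kappa$ is large. We apply Proposition \ref{prop} with $\K^\circ=[-1,1]^n$ and $\eta=Cn/L$. Given $\y$ with $\Vert\y\Vert_1=1$, let $S:=\{i:\vert y_i\vert\leq r/n\}$. For every set $T$ of indices outside $S$ with $\sum_{i\in T}\vert y_i\vert\leq r^2$, let $D_T$ be the face of the cube defined by
\[\theta_i=-{\rm sign}\,y_i\quad(i\in T),\qquad\theta_i={\rm sign}\,y_i\quad(i\notin S\cup T).\]
Let $\DD(\y)$ be the family of these faces. Each such $T$ has at most $rn$ elements, so for large $\kappa$,
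\[\#\DD(\y)\,\leq\,r^{-rn}(1+r)^n\,\leq\,(e/r)^{rn}\,\leq\,e^{n/L}.\]
On $D_T$ we have $\la\theta,\y\ra\geq1-2r-2r^2$, which gives (i). For (ii), take $T=\{i\notin S:x_iy_i<0\}$. Finally, $D_T-D_T=[-2,2]^S$. A tensor power of one fixed smooth window for $[-2,2]$ has $\E\,\sigma_{D_T-D_T}(V_\chi)\leq Cn$, and Jensen's inequality gives (iii).

\medskip
(b) It suffices to treat $\kappa\geq\kappa_1$, for a large absolute constant $\kappa_1$. Indeed, the case $1\leq\kappa<\kappa_1$ then follows by applying the result to $g^{\lceil\kappa_1\rceil}$.

Let $m:=n-1$ and $G(\bw):=g(1,\bw/2d)$. For $\bw\in\R^m$, the hypothesis and the inequality $\log(1+t)\geq t-t^2/2$ for $t\geq0$ give
\begin{equation}
\label{G-real}
\exp\left(-\eta+\Vert\bw\Vert_1-\frac{\Vert\bw\Vert_1^2}{4d}\right)\,\leq\,G(\bw)\,\leq\,\left(1+\frac{\Vert\bw\Vert_1}{2d}\right)^{2d}.
\end{equation}
We will integrate $G$ against two product measures that agree on polynomials.

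\medskip
{\it Step 1: growth off the real space.} Let $\bu,\bv\in\R^m$ with $\Vert\bv\Vert_\infty\leq1$. Poisson's inequality for the polynomial $\zeta\mapsto G(\bu+\zeta\bv)$ in the upper half-plane, together with (\ref{G-real}), gives
\[\log\vert G(\bu+i\bv)\vert\,\leq\,\Vert\bu\Vert_1+\frac{4d}{\pi}\int_0^\infty\log\left(1+\frac{t\Vert\bv\Vert_1}{2d}\right)\frac{dt}{1+t^2}.\]
Use $\log(1+s)\leq s$ for $t\leq\kappa^3$, and $\log(1+s)\leq\sqrt s$ for $t>\kappa^3$. The last term is then at most
\[\frac{\log(1+\kappa^6)}{\pi}\,\Vert\bv\Vert_1+\frac4\pi\sqrt{\frac{2d\,\Vert\bv\Vert_1}{\kappa^3}}.\]
Since $\Vert\bv\Vert_1\leq n$, it follows that
\begin{equation}
\label{G-complex}
\log\vert G(\bu+i\bv)\vert\,\leq\,\Vert\bu\Vert_1+2L\Vert\bv\Vert_1+2n/\kappa.
\end{equation}

\medskip
{\it Step 2: two measures in one variable.} Let $\phi_0(t):=\frac{3}{2\pi}(\sin t/t)^4$. This is a probability density with finite second moment, and its Fourier transform vanishes outside $[-4,4]$. Two integrations by parts and the Riemann--Lebesgue lemma give
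\[\int_\R\vert t\vert\,\phi_0(t)\cos(Bt)\,dt\,=\,-\frac{2\phi_0(0)+o(1)}{B^2},\qquad B\to\infty.\]
Fix an absolute constant $B\geq7$ for which this integral is negative, and denote its value by $-b$. Let $a:=\int\vert t\vert\phi_0\,dt$ and $\phi(\zeta):=L\phi_0(L\zeta)e^{-\zeta^2}$. Define a positive measure on $\R$ by
\[d\mu\,:=\,(1-\cos(BLt))\,\phi(t)\,dt.\]
Let $\nu$ be the complex measure equal to $\phi(t)\,dt$ on $\R$, and to $-\frac12e^{\pm iBL\zeta}\phi(\zeta)\,d\zeta$ on the lines $\R\pm i$. By Cauchy's theorem, $\mu$ and $\nu$ give the same integral to every polynomial. Put
\[Z_\mu:=\int e^{\vert t\vert}\,d\mu,\qquad Z_\nu:=\int e^{\vert{\rm Re}\,\zeta\vert+2L\vert{\rm Im}\,\zeta\vert}\,d\vert\nu\vert.\]
We have $\vert\phi(t\pm i)\vert\leq Ce^{4L-t^2}$. So the two lines $\R\pm i$ contribute at most $Ce^{(6-B)L}\leq Ce^{-L}$ to $Z_\nu$. On the real line, use the bound $\vert e^{\vert t\vert-t^2}-1-\vert t\vert\,\vert\leq Ct^2$ and the identity $\int\phi_0(t)\cos(Bt)\,dt=0$. This yields
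\begin{equation}
\label{Z}
Z_\mu=1+\frac{a+b}{L}+O(L^{-2}),\qquad Z_\nu=1+\frac aL+O(L^{-2}),
\end{equation}
with absolute implied constants.

\medskip
{\it Step 3: taking products.} As $G$ is a polynomial, (\ref{G-complex}) gives
\[\int G\,d\mu^{\otimes m}\,=\,\int G\,d\nu^{\otimes m}\,\leq\,e^{2n/\kappa}\,Z_\nu^m.\]
For large $L$, the probability measure $e^{\vert t\vert}d\mu/Z_\mu$ has second moment at most $C$, because $t^2e^{\vert t\vert-t^2}$ is bounded. So under its $m$-fold product, $\Vert\bw\Vert_1^2$ has mean at most $Cm^2$. By (\ref{G-real}) and Jensen's inequality,
\[\int G\,d\mu^{\otimes m}\,\geq\,e^{-\eta-Cn/\kappa}\,Z_\mu^m.\]
Compare the two bounds, and use (\ref{Z}) and $m\geq n/2$. For $\kappa\geq\kappa_1$ we obtain
\[\eta\,\geq\,m\log\frac{Z_\mu}{Z_\nu}-\frac{Cn}{\kappa}\,\geq\,\frac{bn}{4L}-\frac{Cn}{\kappa}\,\geq\,\frac{bn}{8L},\]
which proves (b).\qed

\end{document}
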